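\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\PGap}{\widetilde{\operatorname{Gap}}}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tP}{\widetilde P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Optimal Algorithm for Global Quadratic Minimax Problems\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized minimax methods on the Stiefel manifold are known to reach stationary points. This paper studies global solutions when one player picks an orthonormal $r$-frame in $\R^d$ and the other picks the worst of $m$ quadratic losses. The class contains distributionally robust and fair PCA, and its mixed-strategy version with $r=1$ is the standard saddle-point form of semidefinite programming. We propose MSGDA, which computes an explicit $\epsilon$-equilibrium in mixed strategies from $\tO(\epsilon^{-3/2})$ gradient evaluations, with polylogarithmic dependence on $d$ and $m$. For semidefinite programs the running time is the input size times $\tO(\epsilon^{-3/2})$. The best earlier bound of this kind known to us is $\tO(\epsilon^{-5/2})$. We prove that the exponent $3/2$ is optimal among all randomized algorithms, for every fixed $r$. We also show that a mixed strategy can be rounded to a single frame at a loss of $O(\sqrt{\log m}/r)$. Hence the nonconvex problem itself is solved to global accuracy $\epsilon$ once $r\gtrsim\sqrt{\log m}/\epsilon$. The method runs on any connected network and needs neither strong concavity nor a bound on data heterogeneity.
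\end{abstract}

\section{Introduction}
Robust learning with orthogonality constraints leads to minimax problems over the Stiefel manifold $\St(d,r)=\{X\in\R^{d\times r}:X^\top X=I_r\}$. Wu, Hu and Huang \cite{whh} gave decentralized algorithms for such problems, motivated by robust PCA and by worst-group training. Their guarantee, like the others for general smooth losses, is first-order stationarity. This can be far from what the application needs. In PCA, every frame of eigenvectors is stationary, including the one that captures the least variance.

Global guarantees require structure, and the basic structured case is that of quadratic losses. We consider
\begin{equation}\label{eq:prob}
\min_{X\in\St(d,r)}\ \max_{y\in\Delta_m}\ f(X,y)=\frac1r\sum_{i=1}^m y_i\tr(X^\top A_iX),
\qquad A_i=\frac1n\sum_{a=1}^nA_i^{(a)} .
\end{equation}
Here $\Delta_m$ is the simplex, and node $a$ of a connected network $\mathcal G$ holds the symmetric matrices $A_i^{(a)}$. If $-A_i$ is the covariance of group $i$, then \eqref{eq:prob} is distributionally robust, or fair, PCA \cite{samadi,tantip}. If $r=1$ and the minimizing player may randomize, it is the semidefinite program (SDP)
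\begin{equation}\label{eq:sdp}
\min_{P\succeq0,\ \tr P=1}\ \max_{i\le m}\ \ip{A_i}{P}.
\end{equation}

A gradient of $f$ shows the data only through $r$ matrix-vector products, and this is the source of the difficulty. Accelerated methods solve \eqref{eq:sdp} in $\tO(1/\epsilon)$ iterations, but each iteration forms a full matrix exponential \cite{nem,nes}. Replacing the exponential by a low-rank random sketch makes iterations cheap, but the resulting noise destroys the acceleration. One then needs $\tO(\epsilon^{-2})$ iterations of $\tO(\epsilon^{-1/2})$ products each \cite{cdst}. This leaves the following question.

\begin{center}
\fbox{\parbox{0.9\linewidth}{\textbf{How many gradients are needed to solve a quadratic minimax problem on the Stiefel manifold globally? Is the rate $1/\epsilon$ of convex-concave problems attainable?}}}
\end{center}

We determine the answer for mixed strategies and fixed $r$, up to logarithmic factors. The contributions are as follows.
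\begin{itemize}
\item[1)] We propose multiscale sketched gradient descent ascent (MSGDA). It finds an explicit $\epsilon$-equilibrium with $\tO(\epsilon^{-3/2})$ gradient evaluations, for every $r$ (Theorem~\ref{thm:upper}). For \eqref{eq:sdp}, this improves the nearly linear running time of \cite{gh,cdst} by a factor $1/\epsilon$.
\item[2)] We prove that every randomized algorithm needs $\Omega(\epsilon^{-3/2}/r)$ gradient evaluations for this task (Theorem~\ref{thm:lower}). For fixed $r$, MSGDA is therefore optimal up to logarithms, and the rate $1/\epsilon$ is impossible.
\item[3)] We prove that the duality gap of \eqref{eq:prob} is $O(\sqrt{\log m}/r)$, through a rounding procedure that does not look at the data (Theorem~\ref{thm:round}). This gives global guarantees for a single point of the manifold.
\end{itemize}

\section{Related Works}
\subsection{Minimax Optimization on Manifolds and Networks}
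Decentralized minimization on the Stiefel manifold was analyzed in \cite{chen}, Riemannian descent ascent in \cite{hg}, and their combination in \cite{whh}. Recent work gives tight stationarity bounds in Euclidean space \cite{wgy,pzl,zwy} and treats nonconvex-concave problems on compact manifolds \cite{single}. Global guarantees are available for geodesically convex-concave objectives \cite{zzs,jlv}. They do not cover \eqref{eq:prob}, since a geodesically convex function on a compact connected manifold is constant.

For fair PCA, Tantipongpipat et al.\ \cite{tantip} proved NP-hardness at $r=1$ when $m$ is part of the input. They also rounded the SDP relaxation, with a worst-case loss of $O(\sqrt m/r)$ in our normalization. Our rounding is a matrix version of the bit-by-bit argument of \cite{lsv}.

\subsection{Semidefinite Programming and Matrix-Vector Complexity}
Sketched matrix exponentials for SDP appear in \cite{ak,bbn}, and stochastic smoothing gives bounds that are polynomial in the dimension \cite{dek}. Among bounds with polylogarithmic dependence on $d$ and $m$, the best that we know for \eqref{eq:sdp} is $\tO(\epsilon^{-5/2})$ products \cite{gh,cdst}. Ordinary matrix games, in contrast, can be solved with fewer than $1/\epsilon$ products \cite{kos}.

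Several of our tools are known. The estimator of Lemma~\ref{lem:est} is Hutch++ \cite{hutch}. Applying trace estimators to differences comes from \cite{dm}, and arranging the differences in a binary tree comes from \cite{wzz}. Those papers take the sequence of matrices, and a bound on its increments, as given. Differences from an anchor are used for matrix games in \cite{cjst}, and our extrapolation step is that of \cite{cp}. Lemma~\ref{lem:apply} combines Chebyshev approximation \cite{sv} with low-rank preconditioning in the spirit of \cite{ftu}. The new ingredient is an iteration whose movement is controlled at all time scales at once, so that it absorbs the errors of the whole tree.

Lower bounds for eigenvector and linear-system problems were proved in \cite{sar,bhsw}. We use the conditioning property of Wishart matrices from \cite{bhsw}.

\section*{Notations}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms of a matrix. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning. For a matrix-vector pair $z=(P,q)$, put $\|z\|^2=\|P\|_1^2+\|q\|_1^2$. Let $A(y)=\sum_iy_iA_i$, and let $\Pi^\perp=I-\Pi$ for an orthogonal projector $\Pi$. A Gaussian matrix has independent $N(0,1)$ entries. The letters $c,C$ denote positive absolute constants.

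Given the accuracy $\epsilon\in(0,1)$ and the failure probability $\delta\in(0,1)$, set
\[
\Lambda=\lceil C_0\log(2md/(\epsilon\delta))\rceil,\qquad \zeta=\exp(-\Lambda).
\]
The absolute constant $C_0$ is chosen last. It makes $\Lambda$ larger than every other constant, and $\zeta$ smaller than every fixed power of $\epsilon\delta/(md\Lambda)$ that occurs below. The notation $\tO$ hides fixed powers of $\Lambda$.

\section{Preliminaries}
\subsection{Mixed Strategies on the Stiefel Manifold}
A random frame $X$ enters the expected payoff only through $P=\E XX^\top/r$. These matrices form the set
\[
\mathcal F=\{P\in\mathcal C:\tr P=1\},\qquad\text{where }\mathcal C=\{P:0\preceq P\preceq I/r\}.
\]
The value of the game is $v^*=\min_{P\in\mathcal F}\max_i\ip{A_i}P$. It is at most the optimal value of \eqref{eq:prob}.

Normalizing by an estimated trace would bias our estimators, so we penalize the trace constraint instead. Define $2m$ affine functions
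\[
\ell_{i,\pm}(P)=\ip{A_i}P\pm2(\tr P-1).
\]
Their linear parts are given by $B_{i,\pm}=A_i\pm2I$. Let $\mathcal B(M)=(\ip{B_j}M)_j$ and $B(q)=\sum_jq_jB_j$. A vector $q\in\Delta_{2m}$ defines $y(q)\in\Delta_m$ by $y_i=q_{i,+}+q_{i,-}$.

Every $P\in\mathcal C$ can be moved to a point $\Fix(P)\in\mathcal F$ with $\|\Fix(P)-P\|_1=|\tr P-1|$. If $\tr P\ge1$, divide by the trace. Otherwise take a projector $\Pi$ of rank at least $r$ whose range contains that of $P$, and move from $P$ toward $\Pi/r$ until the trace is $1$.

\subsection{Mirror Map}
Let $\sigma(x)=1/(1+\exp(-x))$. We parametrize $z=(P,q)$ by dual coordinates $\vartheta=(H,\theta)$:
\[
P(H)=\sigma(H)/r,\qquad q(\theta)=\operatorname{softmax}(\theta).
\]
The center $z_\circ=(P_\circ,q_\circ)$ has coordinates $\vartheta_\circ=(H_\circ,0)$, where $H_\circ=\log(r/d)I$. The matrix $P(H)$ is never formed. It is applied to vectors as follows.

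\begin{lemma}\label{lem:apply}
Let $\|H\|\le\beta$ with $\beta\ge1$. A randomized preprocessing with $\tO(r\sqrt\beta)$ products with $H$ defines an implicit matrix $R\in\R^{d\times2d}$. Applying $R$ or $R^\top$ to a vector takes $\tO(\sqrt\beta)$ products with $H$. If $\tr P(H)\le\Lambda^3$, then $\tP=RR^\top$ satisfies $\|\tP-P(H)\|_1\le\zeta$ with probability $1-O(\zeta)$.
\end{lemma}

\subsection{Sketching}
The \emph{range finder of size $b$} for a matrix $M$ is the projector $\Pi$ onto the range of $M\Omega$, where $\Omega$ is Gaussian with $2b$ columns. Let $s_j$ be the singular values of $M$, and let $\rho^2=\sum_{j>b}s_j^2$. By \cite[Theorems 10.7 and 10.8]{hmt}, with probability $1-C\exp(-b)$,
\begin{equation}\label{eq:hmt}
\|\Pi^\perp M\|_F\le C\rho,\qquad \|\Pi^\perp M\|\le C\big(s_{b+1}+\rho/\sqrt b\big).
\end{equation}
For symmetric $M$, put $M'=\Pi^\perp M\Pi^\perp$, draw a fresh Gaussian $G\in\R^{d\times b}$, and define
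\[
\Est(M;b)=\mathcal B\Big(M-M'+\frac1{2b}\big(M'GG^\top+GG^\top M'\big)\Big).
\]
The argument of $\mathcal B$ has rank $O(b)$ and is obtained in factored form from $O(b)$ products with $M$. In the next two lemmas, $\|A_i\|\le1$ for all $i$.

\begin{lemma}\label{lem:est}
Let $b\ge\Lambda$ and $\xi=\Est(M;b)-\mathcal B(M)$. There is a number $v$, determined before $G$ is drawn, such that $v\le C\|M\|_1/b$ with probability $1-O(\zeta)$ and
\[
\E_G\exp(\lambda\ip\xi x)\le\exp(\lambda^2v^2\|x\|_1^2)\qquad\text{whenever }|\lambda|\,v\,\|x\|_1\le1 .
\]
In particular, $\|\xi\|_\infty\le2\Lambda v$ with probability $1-O(m\zeta)$.
\end{lemma}

\begin{lemma}\label{lem:comp}
Let $P\in\mathcal C$, $\tr P\le2$, $\|RR^\top-P\|_1\le\zeta$ and $\mu\in(\sqrt\zeta,1)$. From $\tO(r/\mu)$ products with $R$ and $R^\top$ one can compute a factored matrix $\widehat P$ of rank $\tO(r/\mu)$ such that, with probability $1-O(m\zeta)$,
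\[
\|\ell(\widehat P)-\ell(P)\|_\infty\le\mu,\qquad 0\preceq\widehat P\preceq(1+\mu)I/r .
\]
\end{lemma}

\section{Multiscale Sketched Gradient Descent Ascent Method}
\subsection{MSGDA Algorithm}
The method is given in Algorithm~\ref{alg}. Its parameters are
\begin{equation}\label{eq:par}
N=\Lambda^3,\qquad\eta=\frac1{6N},\qquad b_0=\Lambda^4,\qquad K=\Lambda,\qquad\mu=\frac{\Lambda^2}{\eta T},
\end{equation}
where $T=2^J$ is the least power of two for which $\mu\le\epsilon/(2\Lambda)$. Thus $T=O(\Lambda^6/\epsilon)$ and $J+2\le\Lambda$. Let $a=\sum_{j=0}^J2^{-j}$, and let $w(t)$ be the largest power of two dividing $t$. Each new matrix $H$ is preprocessed once by Lemma~\ref{lem:apply}, with $\beta=\log d+9/\mu$. A tilde marks the resulting approximation of $P(H)$.

\begin{algorithm}[ht]
\caption{MSGDA Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\vartheta^{(0)}=\vartheta_\circ$ and $g^{(0)}=\ell(0)+\Est(\tP^{(0)};T)$.
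\FOR{$k=0,\dots,K-1$}
\STATE Set $(H_t,\theta_t)=\vartheta^{(k)}$ and $q_t=q(\theta_t)$ for all $t\le0$, and $g_0=g^{(k)}$.
\FOR{$t=1,\dots,T$}
\STATE $H_t=\frac1{a+\eta\mu}\big(\sum_{j=0}^J2^{-j}H_{t-2^j}+\eta\mu H_\circ-\eta B(2q_{t-1}-q_{t-2})\big)$.
\STATE $g_t=g_{t-w(t)}+\Est\big(\tP_t-\tP_{t-w(t)};\,b_0w(t)\big)$.
\STATE $\theta_t=\frac1{a+\eta\mu}\big(\sum_{j=0}^J2^{-j}\theta_{t-2^j}+\eta g_t\big)$ and $q_t=q(\theta_t)$.
\ENDFOR
\STATE $\vartheta^{(k+1)}=\frac1T\sum_{t=1}^T(H_t,\theta_t)$ and $g^{(k+1)}=g^{(k)}+\Est(\tP^{(k+1)}-\tP^{(k)};T)$.
\ENDFOR
\STATE Compress $\tP^{(K)}$ to $\widehat P$ by Lemma~\ref{lem:comp}.
\STATE \textbf{Output:} $P=\Fix(\widehat P/(1+\mu))$ and $y=y(q^{(K)})$.
\end{algorithmic}
\end{algorithm}

Steps 5 and 7 are mirror steps with $J+1$ anchors. The iterate $2^j$ steps in the past has weight $2^{-j}$. The extra anchors cost only a factor $J+1$ in the regret, and they damp oscillations of every period. Each $H_t$ is stored through its coefficients in $A_1,\dots,A_m,I$.

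Step 6 tracks the gradient $\ell(P_t)$ of the maximizing player. A difference over $w$ steps is estimated with $\tO(w)$ vectors, so its relative error is about $1/w$. That error stays in the tracker for $w$ steps, and the two factors cancel. There are at most $T/w$ such differences, so each time scale uses $\tO(T)$ vectors in total.

Step 9 restarts from the average in dual coordinates. The restarts make a single matrix $P(H)$ nearly optimal, and this allows step 11 to return an explicit feasible solution within the same budget.

\subsection{Decentralized Implementation}
The algorithm uses the data only through gradients of $f$, and these are averages of local gradients. Fix a breadth-first spanning tree of $\mathcal G$ and let the nodes share a random seed. Summing up the tree and broadcasting down gives the exact average in at most $2\operatorname{diam}(\mathcal G)$ rounds, with messages of $dr+m$ numbers. All nodes then hold identical iterates.

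\section{Convergence Analysis}
\subsection{Assumptions}
\begin{assumption}\label{ass:1}
The averaged matrices satisfy $\|A_i\|\le1$ for $i=1,\dots,m$.
\end{assumption}
This only fixes the scale. Nothing is assumed about eigengaps or about the local matrices.

\begin{assumption}\label{ass:2}
A gradient evaluation at $(X,y)\in\R^{d\times r}\times\R^m$ returns $\nabla_Xf=\frac2rA(y)X$ and $\nabla_yf=\frac1r(\tr X^\top A_iX)_i$. Real arithmetic, elementary scalar functions and Gaussian sampling are exact and have unit cost.
\end{assumption}

\subsection{A Global Convergence Metric}
For $P\in\mathcal F$ and $y\in\Delta_m$, define
\[
\Gap(P,y)=\max_i\ip{A_i}P-\min_{X\in\St(d,r)}f(X,y).
\]
The minimum is global and equals $\min_{U\in\mathcal F}\ip{A(y)}U$. Hence $\Gap(P,y)\ge\max_i\ip{A_i}P-v^*\ge0$. We call $(P,y)$ an $\epsilon$-equilibrium if $\Gap(P,y)\le\epsilon$.

\subsection{Convergence Analysis of MSGDA Algorithm}
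For a sequence $(z_t)$ with $z_t=z_0$ for $t\le0$, and a set of times $\mathcal I$, define the energy
\[
\mathcal E(\mathcal I)=\sum_{j=0}^J2^{-j}\sum_{t\in\mathcal I}\|z_t-z_{t-2^j}\|^2 .
\]
The anchors put this energy into the regret bound with a negative sign. The next lemma shows that it controls the differences estimated in step 6.

\begin{lemma}\label{lem:chain}
If $0\le t-s\le2^j$ and $j\le J$, then $\|z_t-z_s\|^2\le(J+1)\,\mathcal E\big((s-2^j,t]\big)$.
\end{lemma}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{ass:1} and \ref{ass:2}, for every $1\le r\le d$, Algorithm~\ref{alg} uses $\tO(\epsilon^{-3/2})$ gradient evaluations. With probability at least $1-\delta$, it returns $y\in\Delta_m$ and a matrix $P\in\mathcal F$, given by a factor with $\tO(r/\epsilon)$ columns, such that
\[
\Gap(P,y)\le\epsilon .
\]
For fixed $r$, if the matrices $A_i$ have $\mathrm{nnz}$ nonzero entries in total, the number of arithmetic operations is $\tO\big((\mathrm{nnz}+d+m)\,\epsilon^{-3/2}\big)$.
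\end{theorem}

\begin{remark}
On a network, each node makes $\tO(\epsilon^{-3/2})$ local gradient evaluations, and there are $\tO(\operatorname{diam}(\mathcal G)\,\epsilon^{-3/2})$ communication rounds. The arithmetic bound uses fast matrix multiplication. With classical multiplication it has an extra term $\tO(d\epsilon^{-2})$.
\end{remark}

\subsection{Optimality of MSGDA Algorithm}
\begin{theorem}\label{thm:lower}
There is $c>0$ with the following property. For $\epsilon\le c$ and $1\le r\le c/\epsilon$, there are $d=O(\epsilon^{-3/2})$ and $m=O(\epsilon^{-2})$ such that any randomized algorithm that, on every instance satisfying Assumption~\ref{ass:1}, outputs with probability at least $2/3$ a matrix $P\in\mathcal F$ with $\max_i\ip{A_i}P\le v^*+\epsilon$ makes at least $c\,\epsilon^{-3/2}/r$ gradient evaluations in the worst case. This holds even if $A_2,\dots,A_m$ are known in advance.
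\end{theorem}

\begin{remark}
There is no span or zero-respecting restriction on the algorithm. The known matrices force $P$ to have rank $\Omega(1/\epsilon)$, and the unknown matrix charges $\Omega(\epsilon^{-1/2})$ products for each direction. The theorem concerns finding the strategy $P$. It makes no claim about estimating $v^*$ alone.
\end{remark}

\subsection{Global Solutions on the Stiefel Manifold}
\begin{theorem}\label{thm:round}
A randomized polynomial-time procedure takes an eigendecomposition of $P\in\mathcal F$, and no other input, and returns $X\in\St(d,r)$ with the following property. Under Assumption~\ref{ass:1}, with probability at least $1-\delta$,
\[
\max_i\Big|\frac1r\tr(X^\top A_iX)-\ip{A_i}P\Big|\le\frac{C\sqrt{\log(2m/\delta)}}r .
\]
Applied to the output of Algorithm~\ref{alg}, it gives, with probability at least $1-2\delta$,
\[
\max_{y\in\Delta_m}f(X,y)\le\min_{X'\in\St(d,r)}\max_{y\in\Delta_m}f(X',y)+\epsilon+\frac{C\sqrt{\log(2m/\delta)}}r .
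\]
\end{theorem}

\begin{remark}\label{rem:gap}
The order $1/r$ of the rounding loss cannot be improved. For $r$ a power of two, there is an instance with $m=O(r^2)$ in which the optimal value of \eqref{eq:prob} exceeds $v^*$ by at least $1/(2r)$.
\end{remark}

\section{Conclusion}
For fixed $r$, computing an $\epsilon$-equilibrium of a quadratic minimax problem on the Stiefel manifold takes $\epsilon^{-3/2}$ gradient evaluations, up to logarithmic factors. This includes semidefinite programming in the form \eqref{eq:sdp}. For $r\gtrsim\sqrt{\log m}/\epsilon$, the same algorithm yields a globally $\epsilon$-optimal frame. The logarithmic factors are large and have not been optimized, and we have not analyzed finite precision. The optimal dependence on $r$ and the optimal number of communication rounds remain open.

\appendix
\section{Proofs of the Basic Lemmas}
We use the following standard facts. Let $g$ be a Gaussian vector, $S$ a symmetric matrix and $G$ a Gaussian matrix with $b$ columns. Then
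\begin{align}
\log\E\exp\big(\lambda(g^\top Sg-\tr S)\big)&\le2\lambda^2\|S\|_F^2\qquad\text{if }|\lambda|\,\|S\|_F\le1/4,\label{eq:chaos}\\
\E\|MG\|&\le\|M\|_F+\sqrt b\,\|M\|.\label{eq:gordon}
\end{align}
The first follows by diagonalizing $S$, and the second is \cite[Proposition 10.1]{hmt}. Also, a $1$-Lipschitz function of a Gaussian vector exceeds its mean, or its median, by more than $t$ with probability at most $\exp(-t^2/2)$.

\begin{proof}[Proof of Lemma~\ref{lem:apply}]
Put $\gamma=\zeta/(4d)$, $\alpha=2\log(1/\gamma)$ and $\tau=(\alpha+\beta)/4$. The substitution $x=\alpha+2\tau(s-1)$ maps $[-1,1]$ onto $[-\beta,\alpha]$. Let $Y$ be a sum of $\mathrm{Poisson}(\tau)$ independent signs. Its characteristic function gives
\[
\exp(x/2)=\gamma^{-1}\exp(\tau(s-1))=\gamma^{-1}\sum_{j\ge0}\Pr(|Y|=j)\,\mathsf T_j(s),
\]
where $\mathsf T_j$ is the Chebyshev polynomial. Truncate the series where the remaining probability is at most $\gamma^2$. By Bernstein's inequality, the resulting polynomial $\varphi$ has degree $O(\sqrt{\tau\alpha}+\alpha)=\tO(\sqrt\beta)$. It is within $\gamma$ of $\exp(x/2)$ on $[-\beta,\alpha]$. Its Chebyshev coefficients are nonnegative, so $\varphi\ge1/\gamma-\gamma$ on $[\alpha,\infty)$. On both intervals, $|\varphi^2/(1+\varphi^2)-\sigma|\le\gamma$. Thus $D=\varphi(H)$ satisfies
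\[
\|D^2(I+D^2)^{-1}-\sigma(H)\|\le\gamma .
\]

Suppose that $\tr P(H)\le N=\Lambda^3$. The singular values of $D$ then satisfy $\sum_js_j^2/(1+s_j^2)\le2Nr$. So at most $4Nr$ of them exceed $1$, and the squares of the others sum to at most $4Nr$. By \eqref{eq:hmt}, a range finder of size $CNr$ gives $\|\Pi^\perp D\|\le1/2$ with probability $1-O(\zeta)$. The preprocessing computes the symmetric low-rank matrix $D_0=D-\Pi^\perp D\Pi^\perp$ in factored form.

Since $\|(D_0+\mathrm iI)^{-1}\|\le1$ and $\|D-D_0\|\le1/2$, the Neumann series for $(D+\mathrm iI)^{-1}$ around $D_0+\mathrm iI$ reaches accuracy $\gamma$ after $O(\log(1/\gamma))$ terms. Call this partial sum $S$. It is complex symmetric. The matrix $Z=I-\mathrm iS$ is within $\gamma$ of $D(D+\mathrm iI)^{-1}$, so $\|ZZ^*-\sigma(H)\|\le4\gamma$. Set $R=r^{-1/2}[\operatorname{Re}Z,\ \operatorname{Im}Z]$. Then $RR^\top=\operatorname{Re}(ZZ^*)/r$, and $\|RR^\top-P(H)\|_1\le4\gamma d=\zeta$.
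\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Let $v=12\|M'\|_F/\sqrt b$. We have $\rho^2\le s_{b+1}\|M\|_1\le\|M\|_1^2/b$, so \eqref{eq:hmt} gives the bound on $v$. Next,
\[
\ip\xi x=\tfrac1b\tr\big(G^\top B(x)M'G\big)-\tr\big(B(x)M'\big).
\]
This is a centered Gaussian quadratic form. Since $\|B(x)\|\le3\|x\|_1$, its matrix has Frobenius norm at most $v\|x\|_1/4$. Apply \eqref{eq:chaos}. The last claim follows from Markov's inequality with $\lambda=\pm1/v$, applied to each coordinate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
Let $b=\lceil\Lambda^2r/\mu\rceil$, let $\Pi$ be the range finder of size $b$ for $R^\top$, and put $S=R\Pi^\perp$. Since $\|R\|_F^2\le3$, we have $\|S\|_F\le\sqrt3$, and \eqref{eq:hmt} gives $\|S\|\le C/\sqrt b$. For a fresh Gaussian $G\in\R^{2d\times b}$, set
\[
\widehat P=R\Pi R^\top+\tfrac1bSGG^\top S^\top\succeq0 .
\]
Each $\ip{B_j}{\widehat P-RR^\top}$ is a centered quadratic form whose matrix has Frobenius norm $\|S^\top B_jS\|_F/\sqrt b\le C/b$. By \eqref{eq:chaos}, $\|\ell(\widehat P)-\ell(P)\|_\infty\le C\Lambda/b+3\zeta\le\mu$ with probability $1-O(m\zeta)$. By \eqref{eq:gordon} and Gaussian concentration, $\|SG\|\le C$ with probability $1-O(\zeta)$. Hence $\widehat P\preceq P+(\zeta+C/b)I\preceq(1+\mu)I/r$.
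\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $E_l$ be the $l$-th summand of $\mathcal E((s-2^j,t])$. Let $\bar z_l(t)$ be the average of $z_i$ over $i\in(t-2^l,t]$, so that $\bar z_0(t)=z_t$. Then
\[
\bar z_l(t)-\bar z_{l+1}(t)=2^{-l-1}\!\!\sum_{i\in(t-2^l,t]}\!\!(z_i-z_{i-2^l}),\qquad
\bar z_j(t)-\bar z_j(s)=2^{-j}\sum_{i\in(s,t]}(z_i-z_{i-2^j}).
\]
By Cauchy--Schwarz, for $l<j$ the first expression has norm at most $\frac12\sqrt{E_l}$. The same holds with $s$ in place of $t$. The second expression has norm at most $\sqrt{E_j}$. Therefore $\|z_t-z_s\|\le\sum_{l\le j}\sqrt{E_l}$, and Cauchy--Schwarz finishes the proof.
\end{proof}

We also need a martingale bound in terms of a random variance.

\begin{lemma}\label{lem:mart}
Let $(Y_s)$ be a finite adapted sequence and let $v_s\ge0$ be predictable. Suppose that $\E[\exp(\lambda Y_s)\mid\text{past}]\le\exp(\lambda^2v_s^2)$ whenever $|\lambda|v_s\le1$. Put $\bar v=(\sum_sv_s^2)^{1/2}$. With probability $1-O(\Lambda\zeta)$, either $\bar v>1/\zeta$ or $|\sum_sY_s|\le4\Lambda(\bar v+\zeta)$.
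\end{lemma}
\begin{proof}
Fix $x>0$ and stop the sum just before $\sum v_s^2$ exceeds $x^2$. The exponential supermartingales with $\lambda=\pm1/x$ give $\Pr(|\sum Y_s|>(\Lambda+1)x,\ \bar v\le x)\le2\zeta$. Take a union bound over the $O(\Lambda)$ values $x=2^j\zeta\le2/\zeta$, $j\ge0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}
\subsection{The Regularized Game}
For $U\in\mathcal C$, let $h(U)=\frac1r\tr\big(rU\log(rU)+(I-rU)\log(I-rU)\big)\le0$. Then $\nabla h(P(H))=H$, and the Bregman divergence of $h$ is
\[
V_1(U,P(H))=h(U)+\tfrac1r\tr\log(I+\exp H)-\ip HU .
\]
For $u=(U,p)$ and $z=(P,q)$, put $V(u,z)=V_1(U,P)+\KL(p\|q)$. Both terms are convex in the dual coordinates of $z$. For $u\in\mathcal F\times\Delta_{2m}$, the formula gives $V(u,z_\circ)\le1+\log(2md)\le\Lambda-2$. If $z,z'$ have coordinates $\vartheta,\vartheta'$, then
\begin{equation}\label{eq:three}
\ip{\vartheta'-\vartheta}{z-u}=V(u,z')-V(u,z)-V(z,z').
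\end{equation}
We use Pinsker's inequality in the form
\begin{equation}\label{eq:pinsker}
\|U-P\|_1^2\le2\max(\tr U,\tr P)\,V_1(U,P),\qquad\|p-q\|_1^2\le2\KL(p\|q).
\end{equation}
To see the first bound, write $V_1(U,P)=S(U\|P)+S(I/r-U\,\|\,I/r-P)$, where $S(U\|P)=\tr(U\log U-U\log P-U+P)\ge0$. Deleting the off-diagonal entries in an eigenbasis of $U-P$ does not increase $S(U\|P)$, and it preserves the traces and $\|U-P\|_1$. The diagonal case follows from Taylor's formula and Cauchy--Schwarz. Since $|\tr P-\tr U|\le\|U-P\|_1$, \eqref{eq:pinsker} also implies
\begin{equation}\label{eq:trace}
\tr P\le2V_1(U,P)+2\tr U .
\end{equation}

For $P\in\mathcal C$, define the penalized gap $\PGap(P,q)=\max_j\ell_j(P)-\min_{U\in\mathcal F}\ip q{\ell(U)}$. It is $3$-Lipschitz in $P$ and $1$-Lipschitz in $q$, for the norms $\|\cdot\|_1$. Because $\max_j\ell_j(P)=\max_i\ip{A_i}P+2|\tr P-1|$, we have
\begin{equation}\label{eq:pen}
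\PGap(P,q)\ge\Gap(\Fix(P),y(q))+|\tr P-1| .
\end{equation}

The error with which an epoch starts acts as a constant shift of the game. For $e\in\R^{2m}$, let $z^e=(P^e,q^e)$ be the saddle point on $\mathcal C\times\Delta_{2m}$ of
\[
L_e(P,q)=\ip q{\ell(P)+e}+\mu V_1(P,P_\circ)-\mu\KL(q\|q_\circ).
\]
Its dual coordinates can be taken as
\begin{equation}\label{eq:saddle}
\vartheta^e=\vartheta_\circ+\mu^{-1}\big(-B(q^e),\ \ell(P^e)+e\big).
\end{equation}
Suppose that $\|e\|_\infty\le\mu$. The inequalities $L_e(P^e,p)\le L_e(U,q^e)$, for $(U,p)\in\mathcal F\times\Delta_{2m}$, give $\PGap(z^e)+\mu V(z^e,z_\circ)\le2\mu+(\Lambda-2)\mu$. Together with \eqref{eq:pen}, this yields
\begin{equation}\label{eq:ze}
\PGap(z^e)\le\Lambda\mu,\qquad V(z^e,z_\circ)\le\Lambda,\qquad\tr P^e\le2 .
\end{equation}

\subsection{The Good Event}
Let $e_k=g^{(k)}-\ell(\tP^{(k)})$. Within epoch $k$, let $\xi_s$ and $v_s$ be the error and the scale that Lemma~\ref{lem:est} assigns to step 6 at time $s$. Unrolling that step gives
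\begin{equation}\label{eq:unroll}
g_t-\ell(\tP_t)=e_k+\sum_{s\ge1:\ s\le t<s+w(s)}\xi_s .
\end{equation}
For a horizon $\tau\le T$ and $s\le\tau$, let $n_s=\min(w(s),\tau-s+1)$. The \emph{good event} is that all of the following hold.
\begin{itemize}
\item The conclusions of Lemmas \ref{lem:apply}, \ref{lem:est} and \ref{lem:comp} hold in every call whose hypotheses are met.
\item In every epoch and for every $\tau$, the conclusion of Lemma~\ref{lem:mart} holds for each coordinate of $\sum_{s\le\tau}n_s\xi_s$, with scales $n_sv_s$.
\item It also holds for $\sum_{s\le\tau}n_s\ip{\xi_s}{q_{s-1}-q_0}$, with scales $n_sv_s\|q_{s-1}-q_0\|_1$.
\end{itemize}
Lemma~\ref{lem:mart} applies because $v_s$ and $q_{s-1}$ are determined before the matrix $G$ of time $s$ is drawn. The good event fails with probability $O(KTm\Lambda\zeta)\le\delta$. The rest of the proof is deterministic on this event.

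\subsection{One Epoch}
\begin{lemma}\label{lem:epoch}
Suppose that in epoch $k$ we have $\tr P_t\le N$ for $0\le t\le\tau$. Then for every $e$ with $\|e\|_\infty\le\mu$, the numbers $V_t=V(z^e,z_t)$ satisfy
\[
V_\tau+\eta\mu\sum_{t=1}^\tau V_t\le2\Lambda V_0+2\Lambda^2\frac{\|e_k-e\|_\infty^2}{\mu^2}+2\sqrt\zeta .
\]
\end{lemma}

\begin{proof}
Write $z^e=(U,p)$, $\mathcal E=\mathcal E([1,\tau])$ and $d_t=q_t-q_{t-1}$, so that $d_0=0$.

\emph{Step 1: the regret inequality.} Steps 5 and 7 of the algorithm say that
\[
\sum_j2^{-j}(\vartheta_{t-2^j}-\vartheta_t)=\eta\big(B(2q_{t-1}-q_{t-2}),\,-g_t\big)+\eta\mu(\vartheta_t-\vartheta_\circ).
\]
Pair this identity with $z_t-z^e$. On the left use \eqref{eq:three}. On the right use \eqref{eq:saddle}, the bound $\ip{\vartheta_t-\vartheta^e}{z_t-z^e}\ge V_t$, and the identity $\ip{B(q_t-p)}{P_t-U}=\ip{\ell(P_t)-\ell(U)}{q_t-p}$. We obtain
\begin{align*}
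\eta\mu V_t+\sum_j2^{-j}V(z_t,z_{t-2^j})\le{}&\sum_j2^{-j}(V_{t-2^j}-V_t)+\eta\ip{B(d_t-d_{t-1})}{P_t-U}\\
&+\eta\ip{g_t-\ell(P_t)-e}{q_t-p}.
\end{align*}
Now sum over $1\le t\le\tau$. By \eqref{eq:pinsker}, the divergences $V(z_t,z_{t-2^j})$ on the left contribute at least $\mathcal E/(2N)$. The first term on the right telescopes to at most $(J+1)V_0-V_\tau$. The second sums to
\[
\eta\ip{B(d_\tau)}{P_\tau-U}-\eta\sum_{t\le\tau}\ip{B(d_{t-1})}{P_t-P_{t-1}}\le\frac{3\eta}2(\mathcal E+2NV_\tau)=\frac{\mathcal E}{4N}+\frac{V_\tau}2 .
\]
In the third term we split off $e_k-e$ and use $\ip{e_k-e}{q_t-p}\le\mu V_t/2+\|e_k-e\|_\infty^2/\mu$. Since $\eta\mu T=\Lambda^2$, this gives
\begin{equation}\label{eq:main}
\frac{V_\tau}2+\frac{\eta\mu}2\sum_{t=1}^\tau V_t+\frac{\mathcal E}{4N}\le(J+1)V_0+\Lambda^2\frac{\|e_k-e\|_\infty^2}{\mu^2}+\eta\,\Xi,
\end{equation}
where $\Xi=\sum_{t=1}^\tau\ip{g_t-\ell(P_t)-e_k}{q_t-p}$.

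\emph{Step 2: the energy bounds the movement.} For $1\le s\le\tau$, let $o_s$ be the largest value of $\|z_t-z_{t'}\|$ over $t,t'\in[s-w(s),s+w(s)]\cap[0,\tau]$ with $|t-t'|\le w(s)$. By Lemma~\ref{lem:chain}, $o_s^2$ is at most $\Lambda$ times the energy of $(s-2w(s),s+w(s)]\cap[1,\tau]$. For a fixed value of $w(s)$, these intervals cover each time at most twice. Hence
\begin{equation}\label{eq:osc}
\sum_{s\le\tau}o_s^2\le2\Lambda^2\mathcal E,\qquad\max_{t\le\tau}\|z_t-z_0\|^2\le\Lambda\mathcal E,
\end{equation}
where the second bound is Lemma~\ref{lem:chain} with $j=J$. Lemmas \ref{lem:apply} and \ref{lem:est} give
\begin{equation}\label{eq:scale}
w(s)\,v_s\le C(o_s+2\zeta)/b_0 .
\end{equation}
As $o_s\le3N$, the alternative $\bar v>1/\zeta$ of Lemma~\ref{lem:mart} does not occur.

\emph{Step 3: the movement bounds the noise.} We have $\|\ell(\tP_t)-\ell(P_t)\|_\infty\le3\zeta$. By \eqref{eq:unroll}, $\Xi$ therefore differs by at most $6T\zeta$ from
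\[
\sum_{s\le\tau}\ \sum_{t=s}^{s+n_s-1}\ip{\xi_s}{q_t-q_{s-1}}+\sum_{s\le\tau}n_s\ip{\xi_s}{q_{s-1}-q_0}+\Big\langle\sum_{s\le\tau}n_s\xi_s,\ q_0-p\Big\rangle .
\]
The first sum is at most $\sum_s2\Lambda w(s)v_so_s$. The other two are bounded by Lemma~\ref{lem:mart}. By \eqref{eq:osc} and \eqref{eq:scale}, the three terms are respectively at most
\[
\frac{C\Lambda^3}{b_0}\mathcal E,\qquad\frac{C\Lambda^{5/2}}{b_0}\mathcal E,\qquad\frac{C\Lambda^2}{b_0}\sqrt{\mathcal E}\sqrt{2V_0},
\]
up to additive terms $\zeta\cdot\mathrm{poly}(T,\Lambda)$. Since $b_0=\Lambda^4$, we get $\Xi\le\mathcal E+V_0+\sqrt\zeta$. Substitute this into \eqref{eq:main}, and use $\eta\le1/(4N)$ and $J+2\le\Lambda$.
\end{proof}

Take $\tau=T$ in the lemma. Convexity of $V$ in the dual coordinates shows that step 9 satisfies
\begin{equation}\label{eq:contract}
V(z^e,z^{(k+1)})\le\frac2\Lambda V(z^e,z^{(k)})+2\frac{\|e_k-e\|_\infty^2}{\mu^2}+\sqrt\zeta .
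\end{equation}
This holds for all $e$ with $\|e\|_\infty\le\mu$ at once, so $e$ may be chosen after the run.

\subsection{The Traces Stay Bounded}
Let $z^0$ denote $z^e$ for $e=0$. We show by induction on $k$ that
\begin{equation}\label{eq:inv}
V(z^0,z^{(k)})\le\Lambda,\qquad\tr P^{(k)}\le3\Lambda,\qquad\|e_k\|_\infty\le\mu,
\end{equation}
and that $\tr P_t\le N$ throughout each epoch. The second bound in \eqref{eq:inv} follows from the first by \eqref{eq:trace}. For $k=0$, the first bound is \eqref{eq:ze}, and Lemma~\ref{lem:est} gives $\|e_0\|_\infty\le C\Lambda/T\le C\mu\Lambda^{-4}$.

Assume \eqref{eq:inv} for $k$, and assume that $\tr P_s\le N$ for all $s<t$ in epoch $k$. Lemma~\ref{lem:epoch} with $e=0$ gives $V(z^0,z_s)\le5\Lambda^2$ for $s<t$. By step 5, $H_t\preceq H'+9\eta I$, where $H'$ is a convex combination of $H_\circ$ and these $H_s$. Convexity and \eqref{eq:trace} give $\tr P(H')\le10\Lambda^2+4$. Eigenvalues are monotone in the semidefinite order, and $\sigma(x+9\eta)\le2\sigma(x)$. Hence $\tr P_t\le20\Lambda^2+8\le N$.

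So the trace bound holds in the whole epoch, and \eqref{eq:contract} gives $V(z^0,z^{(k+1)})\le5\le\Lambda$. By Lemma~\ref{lem:est} and $T=6\Lambda^5/\mu$,
\begin{equation}\label{eq:drift}
\|e_{k+1}-e_k\|_\infty\le C\mu\Lambda^{-4}\big(\|P^{(k+1)}-P^{(k)}\|_1+2\zeta\big)\le C\mu\Lambda^{-3}.
\end{equation}
There are only $K=\Lambda$ epochs, so $\|e_{k+1}\|_\infty\le\mu$. This completes the induction.

\subsection{Convergence and Cost}
Choose $e=e_K$, and put $M_k=\max_{k\le l\le K}V(z^e,z^{(l)})$. For $k\le l<K$, \eqref{eq:pinsker} and \eqref{eq:inv} give $\|P^{(l+1)}-P^{(l)}\|_1\le C\sqrt{\Lambda M_k}$. Summing the first inequality in \eqref{eq:drift}, we find
\[
\|e_l-e\|_\infty^2/\mu^2\le C\Lambda^{-5}M_k+\zeta^2\qquad(k\le l\le K).
\]
Inserting this in \eqref{eq:contract} yields $M_{k+1}\le M_k/8+2\sqrt\zeta$. By \eqref{eq:ze}, $M_0\le\max(\Lambda,M_1)$, and so $M_0\le\Lambda$. Therefore $M_K\le4\sqrt\zeta$, and $\|z^{(K)}-z^e\|\le\mu$ by \eqref{eq:pinsker}. It follows from \eqref{eq:ze} that $\PGap(z^{(K)})\le(\Lambda+4)\mu$. In particular $\tr P^{(K)}\le2$, by \eqref{eq:pen}.

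Lemma~\ref{lem:comp} now applies. Compression changes $\ell$ by at most $\mu$, which also gives $\tr\widehat P\le3$. Division by $1+\mu$ changes $\ell$ by at most $9\mu$ and produces a point of $\mathcal C$. By \eqref{eq:pen}, the output satisfies
\[
\Gap(P,y)\le(\Lambda+14)\mu\le\epsilon .
\]

It remains to count. Since $\|B(2q_{t-1}-q_{t-2})\|\le9$, induction on step 5 gives $\|H_t\|\le\log d+9/\mu=\beta=\tO(1/\epsilon)$. One gradient evaluation multiplies $r$ vectors by a matrix $H_t$. Thus each of the $\tO(T)$ preprocessings costs $\tO(\sqrt\beta)$ evaluations. The sizes of all calls to $\Est$ add up to
\[
O\Big(Kb_0\sum_{t\le T}w(t)\Big)=\tO(T).
\]
A call of size $b$ costs $\tO(b\sqrt\beta)$ evaluations. This includes applying $\mathcal B$ to a factored matrix, which is done with $\nabla_yf$ by polarization. The compression costs $\tO(\sqrt\beta/\mu)$ evaluations. The total is $\tO(T\sqrt\beta)=\tO(\epsilon^{-3/2})$.

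For fixed $r$, an evaluation takes $O(\mathrm{nnz}+d+m)$ operations. Projections and orthogonalizations of $d\times b$ blocks take $O(db^{3/2})$ operations, because the exponent of matrix multiplication is below $5/2$; see \cite{ddh}. Their total is $\tO\big(d\sum_{t\le T}w(t)^{3/2}\big)=\tO(dT^{3/2})$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
We compare two Wishart laws. Under the first, a solution exists. Under the second, a solution exists only with probability $\exp(-\Omega(k^2))$, where $k=\Theta(1/\epsilon)$. Finding a solution thus requires $\Omega(k^2)$ relative entropy between the two transcripts, and each product supplies little of it.

\paragraph{The instance.} Let $\alpha=10^{-5}$. Let $k$ be the power of two in $(\alpha/(4\epsilon),\alpha/(2\epsilon)]$, and put
\[
L=\big\lfloor k\sqrt{\alpha/\epsilon}\,/17\big\rfloor=\Theta(\epsilon^{-3/2}),\qquad d=k+L .
\]
For small $c$, the number $k$ is large, $k\le\alpha L/2$ and $r\le\alpha k$. Let $G=[G_1,G_2]$ be Gaussian with $\nu$ rows, where $G_1$ has $k$ columns and $G_2$ has $L$ columns. With $S=\operatorname{diag}(\sqrt{k/L}\,I_k,\ I_L)$, set
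\[
A_1=\frac{SG^\top GS}{16L},\qquad A_2=\alpha I-(I_k\oplus0).
\]
Consider the $k\times k$ tensor products of the matrices
$I_2$, $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.
The symmetric ones form an orthogonal basis of the symmetric matrices. Each has operator norm $1$ and squared Frobenius norm $k$. The remaining matrices $A_i$ are $\pm(\Sigma\oplus0)$, for the elements $\Sigma\ne I_k$ of this basis.

Suppose that $P\in\mathcal F$ satisfies $\ip{A_i}P\le\epsilon$ for all $i\ge2$, and let $Z$ be its top-left $k\times k$ block. Then $\tr Z\ge\alpha-\epsilon$, and Parseval's identity gives $k\|Z\|_F^2\le(\tr Z)^2+k^2\epsilon^2$. Hence
\begin{equation}\label{eq:flat}
\tr Z\ge\alpha/2,\qquad\|Z\|_F\le2\tr Z/\sqrt k .
\end{equation}

\paragraph{An observable success event.} Suppose that an algorithm uses at most $\alpha L/(2r)$ evaluations. Each can be simulated by $r$ products with $W=G^\top G$. Given its output $P\in\mathcal F$, let $P_1$ consist of the first $k$ columns of $P$, and put $P'=P_1Z^+P_1^\top$. Then $0\preceq P'\preceq P$, the rank of $P'$ is at most $k$, and its top-left block is $Z$. With $k$ more products we compute $\ip{A_1}{P'}$. Let $\mathsf S$ be the event that
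\[
P\in\mathcal F,\qquad\ip{A_i}P\le\epsilon\ \ (i\ge2),\qquad\ip{A_1}{P'}\le\epsilon .
\]
It is determined by the algorithm's seed and a transcript of at most $\alpha L$ products. Let $\Pr_0$ and $\Pr_1$ be the laws of the seed and transcript for $\nu=L-k$ and $\nu=L+4k$, respectively.

\paragraph{Success is likely when $\nu=L-k$.} The matrix $G_2$ has full row rank almost surely. So
\[
F=\begin{pmatrix}I_k\\-\sqrt{k/L}\,G_2^+G_1\end{pmatrix}\quad\text{satisfies}\quad GSF=0 .
\]
By \cite[Proposition 10.2]{hmt}, $\E\|G_2^+\|_F^2=(L-k)/(k-1)$ and $\E\|G_2^+\|\le3\sqrt L/k$. With \eqref{eq:gordon}, this gives $\E\|G_2^+G_1\|\le5\sqrt{L/k}$. By Markov's inequality, $\|F\|^2\le1+100^2\le1/\alpha$ with probability at least $0.95$. Also $\|G\|\le4\sqrt L$, and hence $\|A_1\|\le1$, with probability at least $0.95$.

On these two events, put $P^*=FF^\top/\|F\|_F^2$. Since $k\le\|F\|_F^2\le k/\alpha$, we have $P^*\preceq I/(\alpha k)\preceq I/r$. Its top-left block is a multiple of $I_k$ with trace at least $\alpha$. Thus $\ip{A_i}{P^*}\le0$ for all $i$, and $v^*\le0$. Because $A_1\succeq0$, a correct output implies $\mathsf S$. Therefore $\Pr_0(\mathsf S)\ge0.9\cdot\frac23=0.6$.

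\paragraph{Success is very unlikely when $\nu=L+4k$.} Project the columns of $G_1$ onto the orthogonal complement of the range of $G_2$. In an orthonormal basis of that complement, the result is a Gaussian matrix $Y\in\R^{4k\times k}$. Projection does not increase norms, so
\begin{equation}\label{eq:schur}
\ip{A_1}{P'}\ge\frac k{16L^2}\ip{Y^\top Y}Z .
\end{equation}
Let $\phi(Y)=\big(\sum_j(\sqrt k/2-s_j(Y))_+^2\big)^{1/2}$. The vector of singular values is $1$-Lipschitz for the Frobenius norm, and hence so is $\phi$. The median of $\phi$ is $0$, because $s_k(Y)\ge\sqrt{4k}-\sqrt k-\sqrt k/2$ with probability at least $1-\exp(-k/8)$ \cite{ds}. Thus $\phi(Y)\le k/16$ except with probability $\exp(-k^2/512)$.

For $s\ge0$ we have $(k/4-s^2)_+\le\sqrt k\,(\sqrt k/2-s)_+$. If $\phi(Y)\le k/16$, then every $Z\succeq0$ obeying \eqref{eq:flat} satisfies
\[
\ip{Y^\top Y}Z\ge\frac k4\tr Z-\sqrt k\,\phi(Y)\,\|Z\|_F\ge\frac k8\tr Z\ge\frac{\alpha k}{16}.
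\]
By \eqref{eq:schur}, $\ip{A_1}{P'}\ge\alpha k^2/(256L^2)>\epsilon$. Therefore $\Pr_1(\mathsf S)\le\exp(-k^2/512)$.

\paragraph{The information in the transcript.} Fix the seed. We may assume that the query vectors are orthonormal. Rotate the first one to the first coordinate vector. Splitting $G$ along its first column gives
\[
W=\begin{pmatrix}x&\sqrt x\,g^\top\\ \sqrt x\,g&gg^\top+W'\end{pmatrix}.
\]
Here $x\sim\chi^2_\nu$, the vector $g$ is Gaussian, $W'$ is Wishart with $\nu-1$ degrees of freedom, and the three are independent. The first answer is a function of $(x,g)$. Later queries reduce to queries to $W'$, whose law is rotation invariant. By induction, the transcript is a function, not depending on $\nu$, of independent Gaussian vectors and independent variables $\chi^2_\nu,\chi^2_{\nu-1},\dots$, one for each query.

Let $\psi=(\log\Gamma)'$. The function $\psi'$ is decreasing, and $\psi'(x)\le2/x$ for $x\ge1$. So for $j\ge L/2$,
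\[
\KL(\chi^2_j\,\|\,\chi^2_{j+5k})=\log\Gamma\Big(\frac{j+5k}2\Big)-\log\Gamma\Big(\frac j2\Big)-\frac{5k}2\psi\Big(\frac j2\Big)\le\frac{25k^2}8\psi'\Big(\frac j2\Big)\le\frac{25k^2}L .
\]
All degrees of freedom that occur are at least $L/2$. Hence $\KL(\Pr_0\|\Pr_1)\le25\alpha k^2=k^2/4000$. On the other hand, data processing with the event $\mathsf S$ gives
\[
\KL({\Pr}_0\|{\Pr}_1)\ge{\Pr}_0(\mathsf S)\log\frac1{{\Pr}_1(\mathsf S)}-\log2\ge\frac{0.6\,k^2}{512}-\log2>\frac{k^2}{1000}.
\]
This contradiction shows that more than $\alpha L/(2r)=\Omega(\epsilon^{-3/2}/r)$ evaluations are needed. \qed

\section{Proofs of Theorem~\ref{thm:round} and Remark~\ref{rem:gap}}
Let $l_0=\lceil\log_2d\rceil$. Round each eigenvalue of $rP$ up or down to a multiple of $2^{-l_0}$, keeping their sum equal to $r$. The resulting matrix $Z_{l_0}$ satisfies $0\preceq Z_{l_0}\preceq I$ and $\|Z_{l_0}-rP\|_1\le1$.

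For $l=l_0,\dots,1$, suppose that $Z_l$ has trace $r$ and spectrum in $2^{-l}\mathbb Z\cap[0,1]$. Consider the eigenspaces whose eigenvalue is an odd multiple of $2^{-l}$. There are at most $2^{l-1}$ of them. Their total dimension is even, because $2^lr$ is even. Split off one unit vector from each such eigenspace of odd dimension, and match these vectors in pairs. Form $Z_{l-1}$ by adding the following independent terms to $Z_l$.
\begin{itemize}
\item For each pair $u,u'$, add $\pm2^{-l}(uu^\top-u'u'^\top)$ with a uniform sign.
\item On each remaining subspace, of even dimension $s\ge2$, add $2^{-l}O\operatorname{diag}(I_{s/2},-I_{s/2})O^\top$, with $O$ Haar distributed on $\mathrm{SO}(s)$.
\end{itemize}
Every eigenvalue under consideration moves by $\pm2^{-l}$, and the trace is unchanged. So $Z_{l-1}$ has trace $r$ and spectrum in $2^{-l+1}\mathbb Z\cap[0,1]$. In the end, $Z_0=XX^\top$ for some $X\in\St(d,r)$.

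Fix a symmetric $A$ with $\|A\|\le1$. Given $Z_l$, the increment $\ip A{Z_{l-1}-Z_l}$ is a sum of at most $2^l$ independent centered terms. A term of the first kind is bounded by $2\cdot2^{-l}$. A term of the second kind is a $(2^{1-l}\sqrt s)$-Lipschitz function of $O$ for the Frobenius norm. A centered $\kappa$-Lipschitz function on $\mathrm{SO}(s)$ is subgaussian with variance parameter $C\kappa^2/s$ \cite[Chapter 5]{meckes}. Hence every term has variance parameter at most $C4^{-l}$, whatever the dimension $s$.

It follows that $\ip A{Z_0-Z_{l_0}}$ is subgaussian with variance parameter $C\sum_l2^l4^{-l}\le C$. A union bound over $A_1,\dots,A_m$, followed by division by $r$, proves the first claim. The second follows from Theorem~\ref{thm:upper}, because $v^*$ is at most the optimal value of \eqref{eq:prob}.

For Remark~\ref{rem:gap}, take $d=2r$ and use the matrices $\pm\Sigma$ from the proof of Theorem~\ref{thm:lower}, with $k=d$. The strategy $I/d$ shows that $v^*=0$. For $P=XX^\top/r$, Parseval's identity gives $\sum_{\Sigma\ne I}\ip\Sigma P^2=d\|P\|_F^2-1=1$. There are fewer than $d^2$ terms, so $|\ip\Sigma P|\ge1/(2r)$ for some $\Sigma\ne I$. \qed

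\end{document}
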